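\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eop}{\hfill$\blacksquare$}

\begin{document}
\title{Removing Spurious Stationary Points from Bayesian Affine Rank Minimization at Every Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-rank matrices must often be recovered from separate linear measurements of each column, as in matrix completion. Guarantees for non-convex methods usually ask these measurements to be nearly isometric. A theorem of Xin and Wipf is an exception: their Bayesian cost has no spurious local minima, however ill-conditioned the measurement matrices are, provided the unknown has rank one. We show that this statement fails at every higher rank. We then prove a version for all ranks by adding a log-determinant barrier, which changes one scalar in the update rule. The measurement matrices are arbitrary, subject only to a redundant form of identifiability expressed by counting dimensions. If the columns are assigned to them in random order, then with high probability every stationary point recovers the matrix and its rank as the noise level vanishes. For generic measurements of an $n\times m$ matrix of rank $r$, it suffices to take $r+1$ measurements from each of $\tilde O(r^3n^2)$ columns, up to a coherence factor that a second modification removes. The iteration count is logarithmic in the target accuracy, with a coefficient independent of all condition numbers. Counterexamples show that neither the barrier nor the random order can be omitted.
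\end{abstract}

\section{Introduction}

Many estimation problems call for a low-rank matrix $X_0=[x_1,\ldots,x_m]\in\R^{n\times m}$ given observations
\begin{equation}\label{eq:model}
b_i=A_ix_i+e_i,\qquad i=1,\ldots,m,
\end{equation}
where the \emph{blocks} $A_i\in\R^{p_i\times n}$ are known and $e=(e_1,\ldots,e_m)$ is noise. Matrix completion is the case in which each block selects coordinates. Xin and Wipf \cite{xw} proposed \emph{Bayesian affine rank minimization} (BARM), which for \eqref{eq:model} minimizes
\begin{equation}\label{eq:barm}
\cL(\Psi,\nu)=\sum_i \big(q_i+\log|\Sigma_i|\big),\qquad
\Sigma_i=\lambda I+\nu_iA_i\Psi A_i^\top,\qquad q_i=b_i^\top\Sigma_i^{-1}b_i,
\end{equation}
over $\Psi\succeq0$ and $\nu\ge0$. Its estimate $\hat X$ has columns
\begin{equation}\label{eq:xhat}
\hat x_i=\nu_i\Psi A_i^\top\Sigma_i^{-1}b_i .
\end{equation}
Their main result \cite[Theorem 1]{xw} asserts that if a feasible matrix of rank one exists, then as $\lambda\to0$ every local minimizer of $\cL$ yields such a matrix. It needs no concentration property of the blocks. For higher ranks their evidence on local minima is empirical. Our purpose is to obtain a theorem of the same kind at every rank.

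Section~\ref{sec:related} reviews earlier guarantees, and Section~\ref{sec:alg} derives a corrected cost and its update rule. Section~\ref{sec:prop} contains the main theorem, a convergence bound and counterexamples. Section~\ref{sec:app} treats two measurement models. Proofs are in the Appendix. Our contributions are as follows.

\begin{itemize}
\item We show that the rank-one theorem does not extend as it stands. For every $r\ge2$ there are dimensions in which $\cL$ has local minimizers of the wrong rank for almost all blocks, no matter how many columns are observed.
\item We prove that after adding $-K\log|\Psi|$, all stationary points are correct, at any rank and for arbitrary blocks satisfying a dimension count. The result also covers approximate stationary points and noise. No condition number, isometry constant or coherence of the column space enters its hypotheses. Beyond rank one, the price is a random order of the columns and more measurements than identifiability requires.
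\item We bound the number of iterations, show that the random order is necessary, and show that our lower bound on $K$ has the right dependence on $n$ up to logarithms.
\end{itemize}

\section{Related Work}\label{sec:related}

We concentrate on results that guarantee recovery of $X_0$.

\subsection{General Non-Convex Methods}

Factored least squares has no spurious local minima under a restricted isometry property \cite{bns}, and such minima can appear at isometry constant $1/2$ even in rank one \cite{zsl}. McRae \cite{mcrae} recently weakened the upper isometry assumption to one on a tangent space, while requiring a ratio of upper to lower constants below about $1.42$. For completion, regularized factored objectives are well behaved under incoherence and uniform sampling \cite{glm}. They can fail when an adversary adds observations, unless these are reweighted \cite{cg}. Reweighted log-determinant methods have fast local convergence \cite{kv}. Carefully initialized methods succeed with a number of samples nearly linear in $n+m$ under uniform sampling \cite{cly} or Gaussian blocks \cite{nv}. In their own settings these results need far fewer measurements than ours, but they do not apply to arbitrary blocks.

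\subsection{Bayesian Methods}

The cost \eqref{eq:barm} descends from probabilistic PCA \cite{tb}. Both changes that we make to it are known in other contexts. The term $-K\log|\Psi|$ is the usual barrier for the semidefinite cone, and Chung et al.\ \cite{chung} use it as a Wishart prior to avoid degenerate covariance estimates in hierarchical models. Powers of $q_i$ occur in generalized Gaussian likelihoods \cite{pascal}. The logarithmic limit is Tyler's estimator \cite{kt}, which can recover subspaces from fully observed columns \cite{zhang}. What is new here is the analysis of stationary points under the measurements \eqref{eq:model}.

\subsection{Analytical Considerations}

Pimentel-Alarc\'on, Boston and Nowak \cite{pbn1,pbn2} give combinatorial conditions under which a fixed sampling pattern identifies a generic subspace or matrix. Our dimension count is a redundant version of their subspace condition, for general blocks. Efficient recovery from fixed patterns is known, for example, under a spectral gap and incoherence \cite{bj}, or in rank one \cite{cd}. We know of no earlier theorem that excludes spurious stationary points for arbitrarily ill-conditioned blocks beyond rank one.

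The idea of differentiating in the direction of the true covariance comes from \cite{xw}. We combine it with Lewis's change of basis \cite{lewis} and a standard chaining argument. The nets in that argument use random projection, as in \cite{av}, and the counting of sign patterns, as in \cite{saj}.

\section{Algorithm Derivation}\label{sec:alg}

We first define the corrected cost and then derive its update rule.

\subsection{Basic Model}

Throughout, $m\ge3$, and $X_0$ has rank $r<n$, column space $\cU$ and no zero column. Put $p=\sum_ip_i$ and $\bar p=\max_ip_i$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\psi_1\ge\cdots\ge\psi_n$ for the eigenvalues of $\Psi$.

As in the algorithm of \cite{xw}, fix $\nu=\mathbf 1$ in \eqref{eq:barm} and \eqref{eq:xhat}. For $K>0$ and $s\in(0,1]$ define
\begin{equation}\label{eq:F}
F(\Psi)=\sum_i\Big(\frac{q_i^s}{s}+\log|\Sigma_i|\Big)-K\log|\Psi|,\qquad\Psi\succ0 .
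\end{equation}
The basic case is $s=1$, where $F=\cL(\Psi,\mathbf 1)-K\log|\Psi|$. Smaller $s$ makes the cost less sensitive to the lengths of the columns. This is the role of $\nu$ in \eqref{eq:barm}: at $\lambda=0$, minimizing over $\nu_i$ turns $q_i$ into a multiple of $\log q_i$, and $(q^s-1)/s\to\log q$ as $s\to0$.

We measure stationarity by the scaled gradient
\begin{equation}\label{eq:G}
G=\Psi^{1/2}\,\nabla F(\Psi)\,\Psi^{1/2}=\sum_i\big(P_i-q_i^{s-1}h_ih_i^\top\big)-KI,
\end{equation}
where $P_i=\Psi^{1/2}A_i^\top\Sigma_i^{-1}A_i\Psi^{1/2}$ and $h_i=\Psi^{-1/2}\hat x_i$. Since $A_i\Psi A_i^\top\preceq\Sigma_i$,
\begin{equation}\label{eq:basic}
0\preceq P_i\preceq I,\qquad\|h_i\|^2\le q_i .
\end{equation}
Call $\Psi$ \emph{near-stationary} if $\|G\|\le K/2$. Every local minimizer and every saddle point is near-stationary.

\subsection{Update Rules}

Let $K<m$ and $\Theta=\Psi^{-1}$. We have
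\[
q_i=\min_x\big\{\lambda^{-1}\|b_i-A_ix\|^2+x^\top\Theta x\big\},\qquad
\log|\Sigma_i|=p_i\log\lambda+\log|\Theta+\lambda^{-1}A_i^\top A_i|-\log|\Theta|,
\]
with the minimum attained at $\hat x_i$. Thus $F$ is a concave function of $\Theta$ minus $(m-K)\log|\Theta|$. Bounding the concave part by its tangent and minimizing the bound gives
\begin{equation}\label{eq:update}
\Psi^+=\frac1{m-K}\sum_i\Big(q_i^{s-1}\hat x_i\hat x_i^\top+\Psi-\Psi A_i^\top\Sigma_i^{-1}A_i\Psi\Big)\succ0 .
\end{equation}
For $s=1$ this is the basic BARM update with $1/m$ replaced by $1/(m-K)$. Evaluating the tangent bound at $\Psi^+$ shows that
\begin{equation}\label{eq:descent}
F(\Psi)-F(\Psi^+)\ge(m-K)\big(\tr Z-\log|Z|-n\big),\qquad
Z=\Psi^{-1/2}\Psi^+\Psi^{-1/2}=I-\frac{G}{m-K}.
\end{equation}
In particular, near-stationarity can be checked from two consecutive iterates.

\section{Properties of the Cost Functions}\label{sec:prop}

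We begin with the reason a correction is needed. We then analyze the stationary points of $F$, the convergence of \eqref{eq:update}, and the limits of our hypotheses.

\subsection{The Uncorrected Cost}

\begin{proposition}\label{prop:old}
Let $e=0$.

(a) Suppose $r=1$ and $0<\lambda<\min_i\|b_i\|^2$. Every first-order stationary point of $\cL$ on $\{\Psi\succeq0,\nu\ge0\}$ at which all $\nu_iA_i\Psi A_i^\top$ are nonzero is a global minimizer. If $X_0$ is the only feasible matrix of rank one, then $\hat x_i=(1-\lambda/\|b_i\|^2)x_i$ at such a point.

(b) Suppose $2\le r<d$, all $p_i=d$, $n=d+j(d-1)$ for an integer $j\ge1$, and $m>d+j$. Let no two columns of $X_0$ be parallel. For almost all blocks and all small $\lambda$, the cost $\cL$ has a local minimizer at which the $d$-th singular value of $\hat X$ exceeds a positive constant independent of $\lambda$. This holds both with $\nu$ free and with $\nu=\mathbf 1$.
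\end{proposition}

\textbf{\emph{Remarks:}} Part (a) is the rank-one guarantee of \cite{xw}, made exact at positive $\lambda$. The excluded points have cost tending to $+\infty$ as $\lambda\to0$ and are excluded there as well.\footnote{Some uniqueness assumption is needed for the conclusion about $\hat X$. Let $n=4$, let two blocks select coordinates $\{1,2\}$ and $\{3,4\}$, and let $b_1=b_2=(1,0)^\top$. A feasible rank-one matrix exists, but $\Psi=(1-\lambda)\,\mathrm{diag}(1,0,1,0)$, $\nu=\mathbf 1$ is a global minimizer whose estimate has rank two.} In part (b), $\Psi$ becomes singular in order to fit $j$ columns perfectly. This gains a multiple of $\log(1/\lambda)$, which the other columns cannot offset locally. The barrier charges for each collapsing direction, so a collapse pays only when many blocks support it.

\subsection{Global/Local Minima Analysis}

Two elementary lemmas introduce the quantities in the main theorem. Let $\kappa$ be the largest $\ell_1$ norm of the coefficients obtained by expanding a column of $X_0$ in a basis of $\cU$ made of columns of $X_0$.

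\begin{lemma}\label{lem:lewis}
For each $s\in(0,1]$ there is a factorization $x_i=Uc_i$, with $U\in\R^{n\times r}$, such that $\omega_i=\|c_i\|^{2s}$ and $\gamma_i=c_i/\|c_i\|$ satisfy
\begin{equation}\label{eq:lewis}
\sum_i\omega_i\gamma_i\gamma_i^\top=mI,\qquad\text{and hence}\qquad\sum_i\omega_i=rm .
\end{equation}
Put $\mu_s=\max_i\omega_i/r\ge1$. If no proper subspace of $\cU$ contains more than half of the columns, then $\mu_s\le2\kappa^{2s}$.
\end{lemma}

We fix such a factorization. Say that block $i$ \emph{detects} a vector $v$ if $A_iv\notin A_i\cU$.

\begin{lemma}\label{lem:unique}
Let $e=0$. If $X_0$ is the only feasible matrix of rank at most $r$, then every block is injective on $\cU$. If the columns in a nonempty set $J$ form the only matrix of rank at most $r$ consistent with their own measurements, then every $v\notin\cU$ is detected by a block in $J$.
\end{lemma}

\textbf{\emph{Remarks:}} The number $\mu_1$ is the usual coherence of the row space. Under the mild condition in Lemma~\ref{lem:lewis}, $\mu_s\le3$ for all small $s$, however coherent $X_0$ is. By Lemma~\ref{lem:unique}, unique recovery is impossible unless the blocks are injective on $\cU$ and $\sum_i(\dim A_iW-r)>0$ for every subspace $W\supsetneq\cU$. Our only assumptions on the blocks are injectivity and this inequality with a margin:
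\begin{equation}\label{eq:R}
\sum_i\big(\dim A_iW-r\big)>\eta rm+\tfrac32K\dim W\qquad\text{for every subspace }W\supsetneq\cU .
\end{equation}
Here $\eta>0$ is a parameter of the analysis only. Taking $\dim W=r+1$ shows that \eqref{eq:R} implies $K<m/3$.

\begin{definition}
The cost $F$ is \emph{benign} if there are $\lambda_0,c_0,C>0$, depending only on the blocks, $X_0$, $K$ and $s$, with the following property. Whenever $0<\lambda\le\lambda_0$ and $\|e\|\le c_0\sqrt\lambda$, every near-stationary $\Psi$ satisfies
\[
\psi_r\ge1/C,\qquad\psi_{r+1}\le C\lambda,\qquad\|\hat X-X_0\|_F\le C\sqrt\lambda .
\]
\end{definition}

Write $\Lambda=(\bar p+\log m)\log^3m$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that the following holds. Let $s,\eta\in(0,1]$ and $K>0$. Let $A_1,\ldots,A_m$ be any blocks that are injective on $\cU$ and satisfy \eqref{eq:R}.

(a) Suppose that
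\begin{equation}\label{eq:K}
K\ge C_0\,\mu_s\,r\,n\,\Lambda/\eta
\end{equation}
and that the columns of $X_0$ are put in uniformly random order before being measured. Then $F$ is benign with probability at least $1-m^{-n}$.

(b) If $r=1$ and $\kappa^{2s}\le1+\eta$, then $F$ is benign for every order of the columns, with no lower bound on $K$.
\end{theorem}

If each $v\notin\cU$ is detected by at least $\theta m$ blocks, the left side of \eqref{eq:R} is at least $\theta m$. With $\eta=\theta/(2r)$ and $K=\theta m/(4n)$, the right side is at most $7\theta m/8$. This gives a simpler form of part (a).

\begin{corollary}\label{cor:theta}
Suppose the blocks are injective on $\cU$ and each $v\notin\cU$ is detected by at least $\theta m$ of them. Let $K=\theta m/(4n)$. If
\[
m\ge8C_0\,\mu_s\,r^2n^2\Lambda/\theta^2,
\]
then $F$ is benign for all but a fraction $m^{-n}$ of the orders of the columns.
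\end{corollary}

\textbf{\emph{Remarks:}} By Lemma~\ref{lem:unique}, the assumptions on the blocks in Corollary~\ref{cor:theta} hold whenever the rank-$r$ solution remains unique after deleting any fewer than $\theta m$ columns. The prescribed $K$ does not involve $r$. Nor is $K$ sent to zero: recovery is exact as $\lambda\to0$ with the barrier in place.

The hypotheses of Theorem~\ref{thm:main} are unchanged if $A_i$ is replaced by $B_iA_iT$ and $X_0$ by $T^{-1}X_0$, for any invertible $B_i$ and $T$. Conditioning affects only $\lambda_0$, $c_0$ and $C$.

The hypotheses also do not depend on the order of the columns or of the blocks. Conditioning on the unordered lists therefore covers fixed blocks with independent, identically distributed columns, and a fixed matrix with independent, identically distributed blocks, on the event that the hypotheses hold.

In rank one, uniqueness alone gives \eqref{eq:R} with $\eta=1/(2m)$ and any $K\le1/(4n)$. For small $s$, part (b) thus needs neither randomness nor redundancy.

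The proof of Theorem~\ref{thm:main} passes through a deterministic criterion. Let
\[
M_i=U^\top A_i^\top\Sigma_i^{-1}A_iU,\qquad M=U^\top\Psi^{-1}U,
\]
so that $0\preceq M_i\preceq M$ by \eqref{eq:basic}. Call an order of the columns \emph{balanced} if, with the columns numbered in that order,
\begin{equation}\label{eq:B}
\sum_i\tr M_i\le(1+\eta)\sum_i\omega_i\gamma_i^\top M_i\gamma_i+\frac K4\tr M
\qquad\text{for all }\Psi\succ0,\ \lambda>0 .
\end{equation}
We show that every balanced order gives a benign cost. By \eqref{eq:lewis}, the two sums in \eqref{eq:B} agree on average over orders. For ill-conditioned blocks a few terms may dominate, so the sums need not be close. The last term, which the barrier supplies, absorbs the difference.

\subsection{Convergence}

\begin{theorem}\label{thm:conv}
Let the blocks be injective on $\cU$ and satisfy \eqref{eq:R}. Suppose $0<\lambda\le1$, $\|e\|\le\sqrt\lambda$ and all $b_i\ne0$. Then $F$ has a global minimizer. Moreover, all but at most
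\[
12\,mp\,K^{-2}\log(C'/\lambda)
\]
of the iterates of \eqref{eq:update} started at $\Psi=I$ are near-stationary, where $C'$ does not depend on $\lambda$ or $e$.
\end{theorem}

In the setting of Corollary~\ref{cor:theta}, error $C\sqrt\lambda$ is therefore reached within $192\,n^2\bar p\,\theta^{-2}\log(C'/\lambda)$ updates. Condition numbers enter this count only inside the logarithm.

\subsection{Failure Case Analysis}

Proposition~\ref{prop:old} shows that the barrier cannot be dropped. The next result addresses the random order and the size of $K$.

\begin{proposition}\label{prop:sharp}
Fix $s\in(0,1]$.

(a) For every even $m\ge6$ and $0<K<m/8$ there is a noiseless instance with $n=4$, $r=2$, $p_i=3$ and $\mu_s=1$ with the following properties. The blocks are injective on $\cU$, and each $v\notin\cU$ is detected by at least $m-1$ of them. Yet $F$ has local minimizers whose estimates stay bounded away from $X_0$ as $\lambda\to0$.

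(b) For every integer $K\ge2$ there is an instance with $n=4K+1$, $m=24K^2+2K$, $r=1$, $\bar p=2$ and $\mu_s\le2$, whose blocks are injective on $\cU$ and satisfy \eqref{eq:R} with $\eta=1/4$. Under a random order, the probability that $F$ is benign tends to zero as $K\to\infty$.
\end{proposition}

For the instances in (b), condition \eqref{eq:K} asks for $K$ of order $n\log^4n$, while $K=(n-1)/4$ fails. Since \eqref{eq:R} with $W=\R^n$ forces $p>Kn$, this explains the $n^2$ in Corollary~\ref{cor:theta}. The bad points in (b) are only shown to be near-stationary. We do not know whether a smaller $K$ suffices for exact local minimizers.

\section{Application Examples}\label{sec:app}

In both examples the columns are in random order, and the conclusion holds with probability at least $1-m^{-n}$.

\subsection{Ill-Conditioned Column-wise Sensing}

Let all $p_i\ge r+1$. Block $i$ fails to detect $v$ exactly when $v$ is orthogonal to $\mathrm{row}(A_i)\cap\cU^\perp$. For Gaussian blocks these are independent, nonzero, rotation-invariant subspaces of $\cU^\perp$. Hence, for Lebesgue-almost all blocks, each is injective on $\cU$ and any $n-r$ of these subspaces span $\cU^\perp$. At most $n-r-1$ blocks then miss a given $v\notin\cU$.

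For any such blocks, Corollary~\ref{cor:theta} applies with $\theta=1/2$. The cost with $K=m/(8n)$ is benign once $m\ge32C_0\mu_sr^2n^2\Lambda$. With $r+1$ measurements per column, this is $\mu_sr^3n^2$ columns up to constants and logarithms. The blocks may all be different and arbitrarily close to degenerate.

\subsection{Generalized Matrix Completion on a Fixed Pattern}

Let $T$ be invertible, and let block $i$ select $r+1$ coordinates of $Tx$. Call a group of $n-r$ blocks \emph{identifying} if, for every $k\ge1$, any $k$ of them together select at least $k+r$ coordinates. For almost every $\cU$, the blocks are injective on $\cU$ and an identifying group detects every $v\notin\cU$ \cite[Theorem 1 and its proof]{pbn1}. The map from $W/\cU$ to the direct sum of the spaces $A_iW/A_i\cU$ over the group is then injective. So the group contributes at least $\dim W-r$ to the left side of \eqref{eq:R}.

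If the blocks split into $R$ identifying groups, then \eqref{eq:R} holds with $\eta=1/(2r(n-r))$ and $K=R/(4(r+1))$, because $\dim W\le(r+1)(\dim W-r)$. Thus $F$ is benign once $R\ge16C_0\mu_sr^3n^2\Lambda$. For comparison, $r+1$ groups suffice for generic uniqueness \cite[Corollary 1]{pbn2}.

\section{Conclusion}

The rank-one guarantee for BARM fails at higher rank, but a log-determinant barrier and a random column order restore it, under assumptions on the blocks that involve only dimensions. Our result does not reach the degrees-of-freedom limit observed empirically in \cite{xw}, and it does not treat operators that couple different columns. For arbitrarily ill-conditioned measurements we leave both questions open.

\section*{Appendix}

We prove Proposition~\ref{prop:old}, the two lemmas, the two theorems and Proposition~\ref{prop:sharp}, in that order.

\subsection*{A. Proof of Proposition \ref{prop:old}}

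Let $T_i=\nu_iA_i\Psi A_i^\top$ and $\alpha_i=b_i^\top T_ib_i/\|b_i\|^2$, and let $\Gamma_i$ be the compression of $T_i$ to $b_i^\perp$. Put $\ell_i=q_i+\log|\Sigma_i|-(p_i-1)\log\lambda$. Then
\begin{align}
\ell_i&\ge1+\log\|b_i\|^2+\log|I+\Gamma_i/\lambda|,\label{eq:l1}\\
\ell_i&\ge\|b_i\|^2/(\lambda+\alpha_i)+\log(\lambda+\alpha_i),\quad\text{with equality if }\Gamma_i=0.\label{eq:l2}
\end{align}
For \eqref{eq:l1}, let $\sigma$ be the Schur complement of $\lambda I+\Gamma_i$ in $\Sigma_i$. Then $q_i=\|b_i\|^2/\sigma$ and $|\Sigma_i|=\sigma|\lambda I+\Gamma_i|$, and we minimize over $\sigma$. For \eqref{eq:l2}, note that $\sigma\le\lambda+\alpha_i$ and that the Schur complement of the entry $\lambda+\alpha_i$ is at least $\lambda I$.

\emph{Part (a).} Let $R_i=\Sigma_i^{-1/2}T_i\Sigma_i^{-1/2}\ne0$ and $y_i=\Sigma_i^{-1/2}b_i$. Stationarity in $\nu_i>0$ gives $\tr R_i=y_i^\top R_iy_i\le q_i\|R_i\|$. So $q_i\ge1$, with equality only if $R_i$ is a multiple of $y_iy_i^\top$. The derivative of $\cL$ in the feasible direction $UU^\top$ is $\sum_i\nu_ic_i^{-2}q_i(1-q_i)$, and it must be nonnegative. Hence every $q_i=1$, which forces $T_i=(1-\lambda/\|b_i\|^2)b_ib_i^\top$. Each $\ell_i$ then equals $1+\log\|b_i\|^2$, which is minimal by \eqref{eq:l1}.

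No block detects a vector in the range of $\Psi$. Under uniqueness, Lemma~\ref{lem:unique} therefore gives $\hat x_i\in\cU$. Since $A_i\hat x_i=T_i\Sigma_i^{-1}b_i=(1-\lambda/\|b_i\|^2)b_i$, injectivity gives the formula for $\hat x_i$.

\emph{Part (b).} It suffices to argue almost surely for independent standard Gaussian blocks. Let
\[
W=\{v:A_iv\in\mathrm{span}(b_i)\text{ for all }i\le j\}.
\]
Its orthogonal complement is the sum of the spaces $\mathrm{row}(A_i)\cap x_i^\perp$, $i\le j$. These are independent, and the $i$-th is a uniformly distributed $(d-1)$-dimensional subspace of $x_i^\perp$. Since $j(d-1)=n-d$, their sum is direct and $\dim W=d$. The sum remains direct if one summand is enlarged to $\mathrm{row}(A_i)$, so $A_iW\ne0$ for $i\le j$.

For $i>j$ the map $A_i|_W$ is invertible. Put $z_i=(A_i|_W)^{-1}b_i$. We have $x_i\notin W$, because $A_1$ is injective on $\cU$ and $x_i$ is not parallel to $x_1$. Given $A_1,\ldots,A_j$, the image under $A_i$ of the component of $x_i$ orthogonal to $W$ is thus a nondegenerate Gaussian vector independent of $A_i|_W$. So the $z_i$ are conditionally independent with densities on $W$, and any $d$ of them are linearly independent.

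When $\nu$ is free we normalize $\tr\Psi=1$, which is harmless because $\cL(t\Psi,\nu/t)=\cL(\Psi,\nu)$. At points where $\Psi$ has range $W$ and $\nu>0$, the function $\cL-j(d-1)\log\lambda$ converges as $\lambda\to0$ to
\[
\cL_W=\sum_{i\le j}\Big(\frac{\|b_i\|^2}{\alpha_i}+\log\alpha_i\Big)+\sum_{i>j}\Big(z_i^\top(\nu_i\Psi)^{-1}z_i+\log|\nu_i\Psi|\Big)+\text{const},
\]
with inverses and determinants taken on $W$.

The set $\mathcal M$ of minimizers of $\cL_W$ is nonempty and compact. For $\nu=\mathbf 1$, the first sum is bounded below and the second is coercive on the positive definite matrices on $W$. For free $\nu$, each $\nu_i$ has a unique optimal value, and eliminating these leaves $d\sum_{i>j}\log(z_i^\top\Psi^{-1}z_i)+(m-j)\log|\Psi|$ plus a constant. This is Tyler's objective. It has a unique positive definite minimizer of trace one when there are more than $d$ points and any $d$ are linearly independent \cite{kt}.

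Choose a compact neighborhood $\mathcal B$ of $\mathcal M$ in the full normalized parameter set, on which all $\nu_i>0$, $\alpha_i>0$ for $i\le j$, and $T_i\succ0$ for $i>j$. Minimize $\cL$ over $\mathcal B$ and let $\lambda\to0$. Comparison with a point of $\mathcal M$ shows that the minimum of $\cL-j(d-1)\log\lambda$ is at most $\min\cL_W+o(1)$. The terms with $i>j$ converge uniformly on $\mathcal B$. By \eqref{eq:l1}, $\Gamma_i\to0$ for $i\le j$ along the minimizers.

At any cluster point, the range of $\Psi$ therefore lies in $W$, and it equals $W$ because $T_m\succ0$. By \eqref{eq:l2} the cluster point belongs to $\mathcal M$. For small $\lambda$ the minimizers are thus interior to $\mathcal B$, so they are local minimizers of $\cL$. Finally $\hat x_i\to z_i$ for $i>j$, and these limits span $W$. \eop

\subsection*{B. Proof of Lemmas \ref{lem:lewis} and \ref{lem:unique}}

Start from any factorization $x_i=U'c_i'$ of rank $r$. The function $\sum_i(c_i'^\top\Theta c_i')^s/s-m\log|\Theta|$ is coercive on $\Theta\succ0$, since the sum is at least a positive multiple of $\|\Theta\|^s$. At a minimizer, $\sum_i(c_i'^\top\Theta c_i')^{s-1}c_i'c_i'^\top=m\Theta^{-1}$. Taking $c_i=\Theta^{1/2}c_i'$ and $U=U'\Theta^{-1/2}$ gives \eqref{eq:lewis}.

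More than half of the columns have $\omega_i\le2r$. Under the stated assumption they contain a basis of $\cU$. Expanding in this basis gives $\|c_i\|\le\kappa(2r)^{1/(2s)}$ for all $i$, which proves Lemma~\ref{lem:lewis}.

For Lemma~\ref{lem:unique}, a nonzero vector of $\cU\cap\ker A_i$ could be added to $x_i$ without changing the data or raising the rank above $r$. Next suppose that $v\notin\cU$ and $A_iv=A_iUz_i$ for all $i\in J$. Fix $j\in J$, and for small $\epsilon\ne0$ put
\[
x_i'=(U+\epsilon vc_j^\top)(I+\epsilon z_ic_j^\top)^{-1}c_i,\qquad i\in J .
\]
These columns have rank at most $r$ and satisfy $A_ix_i'=b_i$. But $x_j'\notin\cU$, which contradicts uniqueness. \eop

\subsection*{C. Proof of Theorem \ref{thm:main}}

Part (a) follows from Lemmas~\ref{lem:det} and~\ref{lem:prob} below. In part (b) the $M_i$ are scalars, and $\omega_i\ge\kappa^{-2s}\max_j\omega_j\ge1/(1+\eta)$. So every order is balanced, and Lemma~\ref{lem:det} applies.

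\begin{lemma}\label{lem:det}
If the blocks are injective on $\cU$ and \eqref{eq:R} and \eqref{eq:B} hold, then $F$ is benign.
\end{lemma}

\emph{Proof.} Put $\rho=1+\eta$ and $\tau=\rho^{1/s}$. The two sides of \eqref{eq:R} take finitely many values, so they always differ by at least $2\sigma$ for some $\sigma>0$. Let $\Psi$ be near-stationary and $\|e\|\le c_0\sqrt\lambda$. By injectivity, all $b_i\ne0$ for small $\lambda$. Constants implicit in $O(\cdot)$ do not depend on $\Psi$, $\lambda$ or $e$.

\emph{Step 1: bounds on $M$ and the $q_i$.} Let $Y=\Psi^{-1/2}U$. Then $\tr(Y^\top GY)\ge-\frac K2\tr M$, which by \eqref{eq:G} reads
\begin{equation}\label{eq:test}
\sum_i\tr M_i-\sum_iq_i^{s-1}\|U^\top A_i^\top\Sigma_i^{-1}b_i\|^2\ge\frac K2\tr M .
\end{equation}
Set $t_i=q_i/\|c_i\|^2$ and $\epsilon=c_0/\min_i\|c_i\|$, so that $q_i^s=\omega_it_i^s$. We have $A_iU\gamma_i=(b_i-e_i)/\|c_i\|$ and $\|\Sigma_i^{-1/2}e_i\|\le c_0$. Therefore
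\[
\gamma_i^\top M_i\gamma_i\le(\sqrt{t_i}+\epsilon)^2,\qquad
\|U^\top A_i^\top\Sigma_i^{-1}b_i\|\ge\frac{(b_i-e_i)^\top\Sigma_i^{-1}b_i}{\|c_i\|}\ge\sqrt{q_i}\,(\sqrt{t_i}-\epsilon).
\]
Combining these with \eqref{eq:B} and \eqref{eq:test} gives
\begin{equation}\label{eq:comb}
\frac K4\tr M\le\sum_i\omega_i\Big[\rho(\sqrt{t_i}+\epsilon)^2-t_i^s(\sqrt{t_i}-\epsilon)_+^2\Big].
\end{equation}
Define
\[
\phi(\epsilon)=\sup_{t\ge0}\Big\{\rho(\sqrt t+\epsilon)^2-t^s(\sqrt t-\epsilon)_+^2-\tau(\rho-t^s)\Big\}.
\]
At $\epsilon=0$ the expression in braces is $(t-\tau)(\rho-t^s)$, whose maximum is zero. It tends to $-\infty$ as $t\to\infty$, uniformly in $\epsilon\le1$. Hence $\phi(\epsilon)\to0$ as $\epsilon\to0$. Fix $c_0\le1$ so small that $rm\phi(\epsilon)\le\tau\sigma$. Since $\sum_i\omega_i=rm$, inequality \eqref{eq:comb} yields
\begin{equation}\label{eq:key}
\frac{K}{4\tau}\tr M+\sum_iq_i^s\le\rho rm+\sigma .
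\end{equation}
In particular $\tr M$ and all $q_i$ are $O(1)$. As $\Psi\succeq UU^\top/\tr M$, the eigenvalue $\psi_r$ is bounded below.

\emph{Step 2: $\psi_{r+1}=O(\lambda)$ for small $\lambda$.} Otherwise there is a sequence of admissible triples $(\lambda,e,\Psi)$ with $\lambda\to0$ and $\psi_{r+1}/\lambda\to\infty$. Pass to a subsequence along which, for some $k>r$, we have $\psi_k/\lambda\to\infty$ and $\psi_{k+1}=O(\lambda)$, where $\psi_{n+1}=0$. We may also assume that the projector $\Pi$ onto the top $k$ eigenvectors converges to the projector onto a $k$-dimensional subspace $W$. Since $\|(I-\Pi)U\|_F^2\le\psi_{k+1}\tr M\to0$, we have $W\supsetneq\cU$.

Let $T_i=A_i\Psi\Pi A_i^\top$. Then $\Sigma_i\preceq T_i+C_1\lambda I$ for a constant $C_1$, so
\[
\tr(P_i\Pi)=\tr(\Sigma_i^{-1}T_i)\ge\tr\big((T_i+C_1\lambda I)^{-1}T_i\big).
\]
Because $T_i\succeq\psi_kA_i\Pi A_i^\top$, at least $\dim A_iW$ eigenvalues of $T_i/\lambda$ tend to infinity. Thus $\liminf\tr(P_i\Pi)\ge\dim A_iW$. On the other hand, $\tr(G\Pi)\le Kk/2$ together with \eqref{eq:basic} and \eqref{eq:key} gives
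\[
\sum_i\tr(P_i\Pi)\le\sum_iq_i^s+\tfrac32Kk\le\rho rm+\sigma+\tfrac32Kk .
\]
In the limit this contradicts the margin $2\sigma$ in \eqref{eq:R}.

\emph{Step 3: the estimate.} Now let $\Pi$ project onto the top $r$ eigenvectors, and let $\Pi_{\cU}$ project onto $\cU$. From $I-\Pi\preceq\psi_{r+1}\Psi^{-1}$ and Steps 1 and 2,
\[
\|(I-\Pi)U\|_F^2\le\psi_{r+1}\tr M=O(\lambda),\qquad\|(I-\Pi)\hat x_i\|^2\le\psi_{r+1}q_i=O(\lambda).
\]
The two projectors have equal rank, so $\|\Pi-\Pi_{\cU}\|=\|(I-\Pi)\Pi_{\cU}\|=O(\sqrt\lambda)$. For $\delta_i=\hat x_i-x_i$ it follows that $\|(I-\Pi_{\cU})\delta_i\|=O(\sqrt\lambda)(1+\|\delta_i\|)$. Also $A_i\delta_i=e_i-\lambda\Sigma_i^{-1}b_i$ has norm at most $\|e_i\|+\sqrt{\lambda q_i}=O(\sqrt\lambda)$.

By injectivity, $v\mapsto\|A_iv\|+\|(I-\Pi_{\cU})v\|$ is a norm. Hence $\|\delta_i\|=O(\sqrt\lambda)(1+\|\delta_i\|)$, and so $\|\delta_i\|=O(\sqrt\lambda)$ for small $\lambda$. \eop

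\begin{lemma}\label{lem:prob}
If $\eta\in(0,1]$, $K\le m$ and \eqref{eq:K} holds, then a uniformly random order is balanced with probability at least $1-m^{-n}$.
\end{lemma}

\emph{Proof.} In this proof $C_1,C_2,\ldots$ are absolute constants. Taking $C_0\ge8$, the hypotheses give $n,\bar p,8/\eta\le m$. Let block $i$ receive column $\pi(i)$. For an $m\times m$ array $a$, put
\[
S(a)=\sum_ia_{i\pi(i)},\qquad\bar S(a)=\mathbb E\,S(a)=\frac1m\sum_{i,j}a_{ij}.
\]
We use three published facts.
\begin{enumerate}
\item If all $a_{ij}\in[0,1]$, then $\Pr(|S-\bar S|\ge t)\le2\exp(-t^2/(4\bar S+2t))$ \cite[Proposition 1.1]{chat}.
\item The singular values of a $k\times d$ standard Gaussian matrix, $k\ge d$, lie within $\sqrt d+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ \cite[Theorem II.13]{ds}.
\item Any $N$ real polynomials of degree at most $D\ge1$ in $v\ge2$ variables take at most $(50DN)^v$ sign vectors in $\{-,0,+\}^N$. This follows from \cite[Theorem 6.2.1]{mat} for $N\ge v$ and is trivial otherwise.
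\end{enumerate}
Apply the first fact to the positive and negative parts of an array $z$ with entries in $[-B,B]$. With probability at least $1-4e^{-u}$,
\begin{equation}\label{eq:bern}
|S(z)-\bar S(z)|\le4\sqrt{Bu\,\bar S(\mathrm{abs}\,z)}+4Bu,
\end{equation}
where $\mathrm{abs}\,z$ is the entrywise absolute value.

\emph{Step 1: reformulation.} For $\Gamma\succeq0$ and $\lambda>0$ define
\[
a(\Gamma,\lambda)_{ij}=\frac{\omega_j}{\mu_sr}\,\gamma_j^\top U^\top A_i^\top(\lambda I+A_i\Gamma A_i^\top)^{-1}A_iU\gamma_j .
\]
Inequality \eqref{eq:B} is invariant under a common rescaling of $\Psi$ and $\lambda$, so we may assume $\tr M=1$. Then $a=a(\Psi,\lambda)$ has entries in $[0,1]$, and $\mu_sr\bar S(a)=\sum_i\tr M_i$ by \eqref{eq:lewis}. It suffices to prove, simultaneously for all such $a$, that
\begin{equation}\label{eq:goal}
\bar S(a)\le(1+\eta)S(a)+C_0n\Lambda/(4\eta).
\end{equation}

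\emph{Step 2: nets.} For $l\ge1$ let $k_l=4^l\lceil C_1(\bar p+\log m)\rceil$. Consider the arrays $a(YY^\top,\lambda)$, with $Y\in\R^{n\times k_l}$ and $\lambda>0$, whose entries are at most $2$. Round their entries down to multiples of $1/m$, and call the resulting set $\mathcal N_l$. It does not depend on $\pi$.

A rounded array is determined by the signs of $a(YY^\top,\lambda)_{ij}-t/m$ for $1\le t\le2m$. After multiplication by the positive number $|\lambda I+A_iYY^\top A_i^\top|$, these are $2m^3$ polynomials of degree at most $2\bar p$ in $nk_l+1$ variables. The third fact gives
\[
\log\#\mathcal N_l\le4^lH,\qquad H=C_2\,n(\bar p+\log m)\log m,\qquad C_2\ge1 .
\]

Given $\Psi$, take $Y=\Psi^{1/2}Q/\sqrt{k_l}$ with $Q\in\R^{n\times k_l}$ standard Gaussian. Apply the second fact, with $t=2\sqrt{\log m}$, to the restriction of $Q^\top$ to each of the $m$ spaces $\mathrm{range}(\Psi^{1/2}A_i^\top)$. If $C_1$ is large, then with positive probability
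\[
(1+2^{-l})^{-1}A_i\Psi A_i^\top\preceq A_iYY^\top A_i^\top\preceq(1+2^{-l})A_i\Psi A_i^\top\qquad\text{for all }i .
\]
Adding $\lambda I$, inverting and rounding, we obtain $a^{(l)}\in\mathcal N_l$ with
\begin{equation}\label{eq:approx}
|a^{(l)}_{ij}-a_{ij}|\le2^{-l}a_{ij}+1/m .
\end{equation}
This also holds for $l=0$ with $a^{(0)}=0$ and $\mathcal N_0=\{0\}$.

\emph{Step 3: chaining.} For each $l\ge1$, apply \eqref{eq:bern} with $B=5\cdot2^{-l}$ and $u=3\cdot4^lH$ to every array in $\mathcal N_l-\mathcal N_{l-1}$ whose entries lie in $[-B,B]$. There are at most $\exp(2\cdot4^lH)$ such arrays. All these bounds hold together, except with probability at most
\[
\sum_{l\ge1}4\exp(-4^lH)\le e^{-H}\le m^{-n}.
\]
Assume that they do, and fix $a$ as in Step 1.

Let $L=\lceil\log_2(4/\eta)\rceil$, so that $2^{-L}\le\eta/4$ and $2^L\le8/\eta\le m$. For $1\le l\le L$, the increment $z=a^{(l)}-a^{(l-1)}$ satisfies
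\[
|z_{ij}|\le3\cdot2^{-l}a_{ij}+2/m\le5\cdot2^{-l},\qquad\bar S(\mathrm{abs}\,z)\le3\cdot2^{-l}\bar S(a)+2 .
\]
So \eqref{eq:bern} gives $|S(z)-\bar S(z)|\le C_3\big(\sqrt{H\bar S(a)}+2^lH\big)$. Summing over $l$ and using the arithmetic--geometric mean inequality,
\[
\bar S(a^{(L)})-S(a^{(L)})\le C_3L\sqrt{H\bar S(a)}+16C_3H/\eta\le\frac\eta8\bar S(a)+C_4L^2H/\eta .
\]
By \eqref{eq:approx}, $\bar S(a^{(L)})\ge(1-\eta/4)\bar S(a)-1$ and $S(a^{(L)})\le(1+\eta/4)S(a)+1$. Therefore
\[
(1-3\eta/8)\,\bar S(a)\le(1+\eta/4)\,S(a)+C_5L^2H/\eta .
\]
For $\eta\le1$ we have $1+\eta/4\le(1+\eta)(1-3\eta/8)$. Since $L\le\log_2m$, this proves \eqref{eq:goal} for a large enough $C_0$. \eop

\subsection*{D. Proof of Theorem \ref{thm:conv}}

Put $K_1=3K/2$. Every subspace $W$ satisfies $\sum_i\dim A_iW\ge K_1\dim W$. For $W\subseteq\cU$ this follows from injectivity and $K<m/3$. Otherwise use $\dim A_iW\ge\dim A_i(W+\cU)-r$ and \eqref{eq:R}.

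Thus, for each orthogonal projector $\Pi$ of rank $k\ge1$, the block diagonal matrix with blocks $A_i\Pi A_i^\top$ has rank at least $\lceil K_1k\rceil$. By compactness, its $\lceil K_1k\rceil$-th eigenvalue is at least some $\beta>0$ independent of $\Pi$ and $k$. Let $\sigma_1\ge\cdots\ge\sigma_p$ be the eigenvalues of the block diagonal matrix with blocks $A_i\Psi A_i^\top$. Taking $\Pi$ to project onto the top $k$ eigenvectors of $\Psi$ gives $\sigma_{\lceil K_1k\rceil}\ge\beta\psi_k$. Hence
\[
\sum_i\log|\Sigma_i|-p\log\lambda=\int_0^p\log(1+\sigma_{\lceil t\rceil}/\lambda)\,dt\ge K_1\sum_{k=1}^n\log(1+\beta\psi_k/\lambda).
\]
For $\lambda\le1$ it follows that
\[
F(\Psi)\ge p\log\lambda+\sum_k\big[K_1\log(1+\beta\psi_k)-K\log\psi_k\big]\ge p\log\lambda+Kn\log\beta .
\]
Each bracket tends to infinity as $\psi_k$ tends to $0$ or $\infty$, so a minimizer exists. At $\Psi=I$ we have $\sqrt{q_i}\le\|x_i\|+1$ and $\Sigma_i\preceq I+A_iA_i^\top$. Therefore $F(I)-\min F\le p\log(C'/\lambda)$.

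If an iterate is not near-stationary, then $Z$ in \eqref{eq:descent} has an eigenvalue $z$ with $|z-1|>\delta$, where $\delta=K/(2(m-K))\le1/4$. Then $z-1-\log z\ge\delta^2/3$, and $F$ decreases by at least $K^2/(12m)$. Since $F$ never increases, the bound follows. \eop

\subsection*{E. Proof of Proposition \ref{prop:sharp}}

Take $e=0$. All blocks below have full row rank. So $F$, $G$ and $\hat X$ extend continuously to $\lambda=0$, jointly in $\Psi\succ0$ and the blocks.

\emph{Part (a).} Let $b_i=(i^2,i,1)^\top$ and let $t$ be large. For odd $i$ put
\[
A_iv=(v_2,v_3,v_4)^\top+v_1b_i/t,\qquad x_i=(t,0,0,0)^\top .
\]
For even $i$, exchange coordinates $1$ and $2$ of $\R^4$. Then $A_ix_i=b_i$ and $\mu_s=1$, and $A_i\cU$ is the plane spanned by $(1,0,0)^\top$ and $b_i$. Block $i$ misses $v\notin\cU$ only if $(v_3,v_4)$ is parallel to $(i,1)$, which happens for at most one $i$.

At $\lambda=1/t=0$, the odd blocks share one principal submatrix $\Sigma$ of $\Psi$, and the even blocks share another. The $b_i$ of each parity span $\R^3$, so their terms $q_i^s/s$ sum to at least a positive multiple of $\|\Sigma^{-1}\|^s$. Also $\log|\Sigma|\ge\log(1+\|\Sigma\|)-3\log(1+\|\Sigma^{-1}\|)$. Each parity therefore contributes at least $\frac m2\log(1+\|\Sigma\|)$ minus a constant. One of the two submatrices has norm at least $\psi_1/4$, so
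\[
F\ge\sum_{k=1}^4\Big[\frac m8\log(1+\psi_k)-K\log\psi_k\Big]-\text{const}.
\]
This is coercive on the positive definite cone. Choose a compact subset of the cone on whose boundary $F$ exceeds its value at some interior point. By continuity, $F$ has a local minimizer in this set for all small $\lambda$ and $1/t$. The corresponding estimates are bounded independently of $t$, whereas $\|x_i\|=t$. Fixing $t$ large proves the claim.

\emph{Part (b).} Name the coordinates $u$ and $y_g,y_g'$ for $g=1,\ldots,2K$. Let $\cU$ be the $u$-axis. Half of the columns have $u=1$ (\emph{long}) and half have $u=\epsilon$ (\emph{short}), so $\mu_s\le2$. For each $g$, take one \emph{probe} block measuring $u+y_g$, and $4K$ copies of each of the blocks measuring
\[
u+y_g+y_g',\qquad(\epsilon u+y_g,\ y_g'),\qquad(y_g,\ \epsilon u+y_g').
\]
Let $K'$ be the number of probes that receive short columns. It has mean $K$ and variance at most $K/2$. With probability at least $1-2/K-6K2^{-4K}$, we have $|K'-K|<K/2$ and each of the $6K$ families of copies receives a long column. Fix such an order.

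Call $y_g$ \emph{large} and $y_g'$ \emph{small} if probe $g$ receives a long column, and the reverse otherwise. Let $\Psi$ be diagonal, with entry $\epsilon$ at $u$, $\alpha_g$ at the large coordinate and $\epsilon^2\beta_g$ at the small one. At $\lambda=0$, $P_i$ is the projector onto the row space of $A_i\Psi^{1/2}$, and $h_i$ is the least-norm solution of $A_i\Psi^{1/2}h=b_i$, with $\|h_i\|^2=q_i$. As $\epsilon\to0$, the blocks behave as follows.
\begin{itemize}
\item For a probe with a short column, $P_i$ tends to the projector onto the $u$-axis, and $q_i\to0$.
\item For every other one-row block, $P_i$ tends to the projector onto the large coordinate. Here $q_i\to1/\alpha_g$ if its column is long, and $q_i\to0$ otherwise.
\item For a two-row block, $P_i$ tends to the projector onto both coordinates of group $g$. If its column is long and $\epsilon u$ is added to the small coordinate, then $h_i$ tends to $\beta_g^{-1/2}$ times that coordinate vector. Otherwise $q_i\to0$.
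\end{itemize}
Thus $G$ tends to a diagonal matrix. Its entry at $u$ is $K'-K$. Its entries at the large and small coordinates of group $g$ are
\[
11K+\iota_g-N_g\alpha_g^{-s}\qquad\text{and}\qquad7K-N_g'\beta_g^{-s},
\]
where $\iota_g\in\{0,1\}$ and $N_g,N_g'\ge1$ are counts determined by the order. Choose $\alpha_g$ and $\beta_g$ to make these vanish. There are finitely many orders, so a single small $\epsilon$ gives $\|G\|<K/2$ for all those considered.

This strict inequality survives a small generic perturbation of the blocks, and holds for all small $\lambda$. The same positive definite $\Psi$ is then near-stationary as $\lambda\to0$, so $F$ is not benign. After the perturbation the blocks are injective on $\cU$. As in Section~\ref{sec:app}, each $v\notin\cU$ is missed by at most $n-2$ of the $16K^2$ two-row blocks. Since
\[
16K^2-(n-2)>12K^2+2K=m/4+\tfrac32Kn,
\]
condition \eqref{eq:R} holds with $\eta=1/4$. \eop

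\end{document}
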